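\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\xx{\mathbf{x}}
\def\sign{\operatorname{sign}}
\def\Err{\mathcal{E}}
\def\WW{\mathcal{W}}

\begin{document}
\title{Noise Intolerance Under Every Continuous Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether a favourable feature distribution can make convex risk minimization noise tolerant. The noise-free labels are given by a linear classifier with a bias term, and each label is flipped with probability $\eta$. The hinge, log and exponential losses are known to fail on some specially constructed data sets. We show that they fail on {\em every} continuous distribution with finite risks, in every dimension and at every noise rate. For some target, the classifier learnt has error at least $c\eta$ under hinge or log loss and at least $c/\ln^2(1/\eta)$ under exponential loss, where $c>0$ is an absolute constant. We construct distributions that attain these orders. For log loss we also find the exact constant: as $\eta\to0$, the worst-target error on the most favourable distribution is asymptotic to $\kappa\eta$, where $\kappa\approx1.66$ solves an explicit equation.
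\end{abstract}

\section{Introduction}
Training labels are often wrong, and one would like a learning method to lose no accuracy because of this. Manwani and Sastry \cite{MS} called such a method noise tolerant. They proved that risk minimization under 0-1 loss tolerates uniform label noise, and that linear least squares does too. For the exponential, log and hinge losses they gave a counter example consisting of three points on the real line.

A counter example leaves open how common the failure is. These losses might be noise tolerant when the features are Gaussian, or have a smooth density, or have some other convenient distribution. For classifiers through the origin this does happen. So it is natural to look for the feature distributions on which the positive results of \cite{MS} extend to these losses.

We show that, once the classifier has a bias term, no continuous distribution has this property. We also determine how close the best distribution comes. Let $\Err(P,\eta)$ be the error of the classifier learnt at noise rate $\eta$ on the worst linear target, when the features have distribution $P$. For $0<\eta<1/2$, we prove that, up to absolute constant factors,
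\[
\inf_P\Err(P,\eta)\asymp
\begin{cases}
\eta & \text{for hinge loss and log loss,}\\
1/\ln^2(1/\eta) & \text{for exponential loss.}
\end{cases}
\]
The infimum is over all dimensions and all continuous distributions with finite risks. For log loss, the smallest possible limit of $\Err(P,\eta)/\eta$ as $\eta\to0$ is a constant $\kappa\approx1.66$. Thus, on every such distribution and at every sufficiently small noise rate, there is a target on which logistic regression is wrong more often than its own training labels.

Section II reviews earlier work and formulates the problem. Section III proves the lower bounds for the different loss functions. Section IV gives examples that attain them, and Section V concludes.

\section{Noise Tolerant Learning With a Fixed Distribution}
Several results have extended \cite{MS} by varying the loss or the family of classifiers. A loss $\ell$ for which $\ell(z)+\ell(-z)$ is constant tolerates uniform noise \cite{GMS}. This includes the convex unhinged loss \cite{VMW}, although its minimizer can be inaccurate \cite{LS22}. The usual convex losses can become tolerant over sufficiently rich families \cite{VMW,MNW}.

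The closest negative result is due to Long and Servedio \cite{LS10}. For each convex potential and each noise rate, they construct a separable distribution on three points for which the linear classifier learnt has error $1/2$. There are also lower bounds for regular distributions, but these use non-uniform or adversarial noise. Hinge loss fails under bounded non-uniform noise on the uniform distribution over a disc \cite{ABHU}. If an adversary corrupts an $\eta$ fraction of the labels, monotone convex losses can have error of order $\eta\sqrt{\ln(1/\eta)}$ on Gaussian features \cite{DKTZ}, and log loss can have error of order $\sqrt\eta$ on a suitably built bounded density \cite{JAAKK}. Misclassified responses are also known to bias the coefficients of binary regression \cite{Neu}.

Each of these error lower bounds is proved for a distribution selected for the purpose. Our bounds are smaller, as they must be, but they hold for all continuous distributions and use only uniform noise. We know of no earlier bound of this kind.

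We now fix the notation. A linear classifier is an affine function $f(\xx)=\mathbf{w}^T\xx+b$ on $\Re^d$. The noise-free label is $y=\sign(g(\xx))$ for an affine $g\not\equiv0$, called the {\em target}. The loss of $f$ is $\ell(yf(\xx))$. {\em Throughout, $\ell$ is nonnegative and convex, $\ell'(0)$ exists and is negative, and $\ell(z)-\ell(-z)$ is non-increasing.} The hinge loss $(1-z)_+$, log loss $\ln(1+e^{-z})$, exponential loss $e^{-z}$ and squared error loss $(1-z)^2$ all qualify.

Under uniform noise of rate $\eta\in(0,1/2)$, the risk is
\[
R^\eta(f)=E[\phi(yf(\xx))],\qquad \phi(z)=(1-\eta)\ell(z)+\eta\ell(-z).
\]
We call the feature distribution $P$ {\em continuous} if every hyperplane has probability zero. We call it {\em admissible} if, in addition, $E[\ell(f(\xx))]<\infty$ for every affine $f$. For hinge and log loss, this last condition just says that $P$ has a finite mean. Since $\phi(z)\to\infty$ as $|z|\to\infty$, the risk has a minimizer when $P$ is admissible.

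{\bf Definition 1}: For admissible $P$, $\Err_\ell(P,\eta)$ is the supremum of $P[\sign(f(\xx))\ne y]$ over all targets and all minimizers $f$ of the corresponding $R^\eta$.

Without noise, the hinge, log and exponential risks have infimum zero, and the error tends to zero along every minimizing sequence. For these losses, $\Err_\ell$ is therefore the accuracy lost to noise.

We write $\rho=1-2\eta$ and $E[X;A]=E[XI_A]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Limits on Noise Tolerance of Risk Minimization}
We first prove two lemmas and then consider the loss functions in turn.

\subsection{Two Lemmas}
Let $\phi'$ be the right derivative of $\phi$. Put $\omega(z)=-\phi'(z)-\phi'(-z)$. Outside a countable set, our assumptions give $\omega\ge0$. Such sets can be ignored because non-constant affine functions of $\xx$ have no atoms. For $z>0$ we have the following values.
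\[
\begin{array}{l|l|l}
\text{loss}&\phi'(z)&\omega(z)\\ \hline
\text{hinge}&\eta-(1-\eta)I_{\{z<1\}}&\rho\text{ or }2\rho\\
\text{log}&\eta-1/(1+e^z)&\rho\\
\text{squared error}&2(z-\rho)&4\rho
\end{array}
\]

Convexity gives $|\phi'(f)\psi|\le\phi(f+\psi)+\phi(f-\psi)$. This bound and the monotonicity of $\phi'$ justify the limits and derivatives that we take under expectations. In particular, a non-constant $f$ minimizes $R^\eta$ if and only if
\begin{equation}\label{stat}
E[y\phi'(yf)\psi]=0\quad\text{for every affine }\psi.
\end{equation}
If $\ell$ is differentiable, the same is true for constant $f$.

For a non-constant affine $u$, write
\[
Y=\sign(u),\qquad Z=|u|,\qquad \theta=-E[Y],\qquad h=E[Z].
\]
Suppose $f=tu$, $t>0$, minimizes the risk for some target, and let $M=\{y\ne Y\}$ be the event of mis-classification. Then $y\phi'(yf)=Y(\phi'(tZ)+\omega I_M)$, where $\omega=\omega(tZ)$. Taking $\psi=1$ and $\psi=u$ in (\ref{stat}), we get
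\begin{equation}\label{two}
E[\phi'(tZ)Y]=-E[\omega Y;M],\qquad E[\phi'(tZ)Z]=-E[\omega Z;M].
\end{equation}

The first lemma lets us choose the boundary that is learnt and find the target afterwards. This removes the dependence on dimension.

\begin{lemma}\label{realize}
Let $P$ be admissible and $0<\eta<1/2$. For every non-constant affine $u$, there are $t>0$ and a target for which $tu$ minimizes $R^\eta$.
\end{lemma}
\begin{IEEEproof}
For $t\ge0$ and affine $g$, let
\[
H_t(g)=E\Big[\max_{y=\pm1}\{-y\phi'(ytu)g\}\Big].
\]
The two terms differ by $\omega(tu)g$, so the maximum is attained at $y=\sign(g)$. By dominated convergence, $H_t(g)$ is jointly continuous in $t$ and $g$. Hence its minimum over the unit sphere of affine functions is continuous in $t$.

This minimum is positive at $t=0$, because $H_0(g)=|\phi'(0)|E|g|$. It is negative for large $t$, because $H_t(u)=-E[\phi'(tZ)Z]$ and $\phi'(\infty)>0$. So it equals zero at some $t>0$. Let $g$ attain it.

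Since $H_t$ is positively homogeneous, $g$ minimizes $H_t$ over all affine functions. Since $g(\xx)\ne0$ almost surely, $H_t$ is differentiable at $g$. Its derivative in the direction $\psi$ is $-E[y\phi'(ytu)\psi]$ with $y=\sign(g)$. This must vanish, which is (\ref{stat}).
\end{IEEEproof}

The second lemma finds a threshold about which a given distribution is unbalanced at all scales. For $r>0$ define
\[
v(r)=\frac{E[Z;Z\le r]}{h},\qquad
J(r)=E\Big[Y+\frac{\theta Z}{h};Z>r\Big]=E[-Y;Z\le r]-\theta v(r).
\]
We select the threshold by a supporting line, as in F.~Riesz's rising sun lemma.

\begin{lemma}\label{lop}
Let $c_0=10^{-6}$, and let $S$ be a real random variable with finite mean and no atoms. There are $u=\pm(S-b)$ and $r_1>0$ such that $\theta\ge1/2$, $v(r)>0$ for all $r>0$, and
\[
J(r)\ge c_0v(r)\ \text{ for } r\le(1+c_0)r_1,\qquad
J(r)\ge c_0(1-v(r))\ \text{ for } r\ge r_1.
\]
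\end{lemma}
\begin{IEEEproof}
After an affine change of variable, we may assume $E[S]=0$, $E[S_+]=1$ and $P[S>0]\ge1/2$. Let $T(s)=E[S;S>s]\in[0,1]$. Given $s_0\in[-1/2,1/4]$ and $\lambda\in[10^{-4},10^{-3}]$, let $b$ maximize
\begin{equation}\label{Psi}
\Psi(s)=E[S-s_0;\,s_0<S\le s]-\lambda(s-s_0),\qquad s\ge s_0.
\end{equation}
Put $u=S-b$ and $r_1=b-s_0$. Since $E[(S-s_0)_+]\le3/2$, we have $r_1\le3/(2\lambda)\le15000$. Let $D_\pm(r)=E[r_1\pm Z;\,Y=\pm1,\,Z\le r]$. Maximality of $b$ gives
\begin{equation}\label{D}
D_+(r)\le\lambda r\ \ (r>0),\qquad D_-(r)\ge\lambda r\ \ (r\le r_1),\qquad D_-(r_1)=\lambda r_1+\Psi(b).
\end{equation}

Suppose $\Psi(b)\ge1/10$. Then $r_1\ge1/10$, and (\ref{D}) shows that $v(r)>0$ for all $r>0$. Also,
\[
P[S>b]\le\frac{D_+(12)}{r_1}+\frac{3/2}{12}<\frac14,
\]
so $\theta\ge1/2$. Put $r_2=h/\theta$. From $h=b\theta+2T(b)$ we get
\begin{equation}\label{r2}
r_2-r_1=s_0+2T(b)/\theta\le17/4.
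\end{equation}

We now choose $s_0$ and $\lambda$ so that $\Psi(b)\ge1/10$ and $r_2-r_1\ge1/4$. First try $s_0=-1/2$ and $\lambda=10^{-3}$. Since $P[0<S\le4]\ge1/4$, we have $\Psi(4)\ge1/8-4.5\lambda>1/10$. If $T(b)\ge1/2$, this choice works, by (\ref{r2}). Otherwise $0<b\le1500$, and so $E[S;0<S\le1500]>1/2$. In that case take instead $s_0=1/4$ and $\lambda=10^{-4}$. Then $\Psi(1500)\ge1/4-0.15=1/10$, and (\ref{r2}) gives $r_2-r_1\ge1/4$.

It remains to bound
\[
J(r)=E[1-Z/r_2;\,Y=-1,Z\le r]-E[1+Z/r_2;\,Y=1,Z\le r].
\]
For $r\le r_1$, (\ref{D}) gives
\[
J(r)=\frac{D_-(r)-D_+(r)}{r_1}+\frac{r_2-r_1}{r_1}\,\theta v(r)\ge c_0v(r).
\]
For $r_1\le r\le r_2+1/20$, we have $r-r_1<5$, and so
\[
J(r)\ge\frac{D_-(r_1)-1/20-D_+(r)}{r_1}\ge\frac{1/10-1/20-5\lambda}{r_1}\ge c_0.
\]
This range contains $[r_1,(1+c_0)r_1]$. Finally, for $r\ge r_2+1/20$,
\[
J(r)\ge E[Z/r_2-1;Z>r]\ge\frac{\theta}{20r_2+1}(1-v(r))\ge c_0(1-v(r)).
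\]
\end{IEEEproof}

\subsection{Hinge, Log and Squared Error Loss Functions}
\begin{theorem}\label{main}
Let $P$ be admissible and $0<\eta<1/2$. Then, (i) $\Err_\ell(P,\eta)>0$ for every loss satisfying the assumptions of Section II; (ii) $\Err_\ell(P,\eta)\ge c\eta$ for hinge loss and log loss; (iii) $\Err_\ell(P,\eta)\ge c$ for squared error loss.
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lop} to $S=\mathbf{w}^T\xx$, for any $\mathbf{w}\ne0$, and then apply Lemma \ref{realize} to the resulting $u$. Let $\nu$ be the measure $d\phi'$ on $(0,\infty)$. In integrals against $d\nu(z)$, the functions $v$ and $J$ are evaluated at $z/t$.

By (\ref{two}), $\delta:=-E[\phi'(tZ)Z]/h\ge0$. We have $\phi'(tZ)=\phi'(0)+\nu((0,tZ))$ almost surely, and $E[Y+\theta Z/h]=0$. Fubini's theorem and (\ref{two}) therefore give
\begin{align}
|\phi'(0)|&=\delta+\int(1-v)\,d\nu,\label{scale}\\
E[\omega;M]&\ge E[\phi'(tZ)Y]=\theta\delta+\int J\,d\nu.\label{bias}
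\end{align}

By Lemma \ref{lop}, $J\ge0$, and $J>0$ wherever $v<1$. If $P[M]=0$, then (\ref{bias}) forces both terms on the right of (\ref{scale}) to vanish. This contradicts $\phi'(0)<0$ and proves (i).

For the other parts, let $z_1=tr_1$ and $I=[z_1,(1+c_0)z_1]$. On $I$ both bounds of Lemma \ref{lop} apply, so $J\ge c_0/2$ there. For each of the three losses, one of the following holds:
\[
\text{(a)}\ \ \nu((0,z_1))\le C\nu(I),\qquad\quad \text{(b)}\ \ \nu((z_1,\infty))\le C\nu(I).
\]
For hinge loss, $\nu$ is a point mass, so one of the left sides is zero. For log loss, $\nu$ has density between $e^{-z}/4$ and $e^{-z}$, so (a) holds if $z_1\le1$ and (b) holds otherwise. For squared error loss, $\nu$ has constant density, so (a) always holds. For all three losses, $\omega\le4\rho$ and $|\phi'(0)|\ge\rho/2$.

In case (a), Lemma \ref{lop} gives $\int(1-v)\,d\nu\le C\int J\,d\nu$. Then (\ref{scale}) and (\ref{bias}) give $4\rho P[M]\ge c\rho$, so $P[M]\ge c$.

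In case (b), Lemma \ref{lop} gives $\int v\,d\nu\le C\int J\,d\nu$. For hinge and log loss, (\ref{scale}) shows that $\int v\,d\nu=\phi'(\infty)+\delta\ge\eta$. Hence (\ref{bias}) gives $P[M]\ge c\eta$.
\end{IEEEproof}

{\bf Remark 1}: The hyperplane $u=0$ can have any prescribed normal, and it depends on neither the loss nor the noise rate. Part (iii) is consistent with the noise tolerance of least squares \cite[Theorem 2]{MS}, because the same error then occurs without noise.

{\bf Remark 2}: Among the four named losses, only hinge loss can have several minimizers. If $P$ has an everywhere positive density, the minimizer used above is unique for hinge loss too. Indeed, neither of the kinks $\pm1$ can lie strictly between two minimizers with positive probability, or their average would have smaller risk. So any minimizer agrees with $tu$ on both hyperplanes $tu=\pm1$, and hence equals $tu$.

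\subsection{Exact Constant for the Log Loss Function}
Let $G(q)=e^{-q}/(1-q)$ for $0\le q<1$. Since $G\ge1$, the integral $\int_0^1G^{1/K}$ decreases in $K$. It is finite and continuous for $K>1$, and it tends to infinity as $K\downarrow1$. So there is a unique $\kappa>1$ with
\begin{equation}\label{kappa}
\kappa=\int_0^1\Big(\frac{e^{-q}}{1-q}\Big)^{1/\kappa}dq.
\end{equation}
Numerically, $\kappa\approx1.66$.

\begin{theorem}\label{sharp}
Under log loss, every admissible $P$ satisfies $\liminf_{\eta\to0}\Err_{\log}(P,\eta)/\eta\ge\kappa$.
\end{theorem}
\begin{IEEEproof}
Suppose $K>1$ and $\Err_{\log}(P,\eta)\le K\eta$ along a sequence $\eta\to0$. We must show that $K\ge\kappa$. Let $S$ be the first coordinate of $\xx$ and $F$ its distribution function. Put
\begin{equation}\label{hm}
h(s)=E|S-s|,\qquad \theta(s)=h'(s)=2F(s)-1,\qquad m(s)=\frac{h(s)}{K+\theta(s)}.
\end{equation}

We first claim that if, for any $s_0$ and any $\lambda>0$, the function $\Psi$ of (\ref{Psi}) has a local maximum at $b>s_0$, then $r_1:=b-s_0\ge m(b)$. Take $u=S-b$. As in (\ref{D}), there is $r_0>0$ such that
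\[
E[-r_1Y-Z;Z\le r]=D_-(r)-D_+(r)\ge0\quad\text{and}\quad v(r)>0\qquad(0<r\le r_0).
\]
For each $\eta$ in the sequence, take $t$ and $M$ from Lemma \ref{realize}. With $k(z)=1/(1+e^z)$, (\ref{two}) gives
\begin{equation}\label{logtwo}
E[-k(tZ)Y]\le(K+\theta(b))\eta,\qquad E[k(tZ)Z]=\eta h(b)+\rho E[Z;M].
\end{equation}
Since $P[M]\to0$, the last expression tends to zero, and hence $t\to\infty$. Writing $k(tZ)=\int_0^\infty I_{\{Z\le r\}}\,t|k'(tr)|\,dr$, we get
\[
E[k(tZ)(-r_1Y-Z)]\ge-(r_1+h(b))\,k(tr_0).
\]
The right side is $o(E[k(tZ)Z])$, because $E[k(tZ)Z]\ge k(tr_0/2)h(b)v(r_0/2)$. So (\ref{logtwo}) gives $r_1(K+\theta(b))\eta\ge(1-o(1))\eta h(b)$. This proves the claim.

It follows that $s\mapsto E[S-s_0;s_0<S\le s]$ is convex on every open interval on which $0<s-s_0<m(s)$. Otherwise this continuous non-decreasing function would rise above one of its chords. That chord would have a positive slope $\lambda$, and $\Psi$ would have a local maximum excluded by the claim. Thus $S$ has a right-continuous density $p$, and $(s-s_0)p(s)$ is non-decreasing on every such interval.

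Fix $\gamma>1$. Near any given point we can choose $s_0$ so that $m(s)/\gamma<s-s_0<m(s)$. Hence $p(s)\exp(\gamma\int_0^s1/m)$ is non-decreasing near every point, and so on all of $\Re$. Letting $\gamma\downarrow1$, we find that $h(s)p(s)\exp(K\int_0^s1/h)$ is non-decreasing. Since $\int_s^\infty1/h=\infty$,
\[
1-F(s)\ge h(s)p(s)\int_s^\infty\frac1{h(r)}\exp\Big(-K\int_s^r\frac1h\Big)dr=\frac{h(s)p(s)}K.
\]
Applying the same argument to $-S$, we conclude that almost everywhere
\begin{equation}\label{ode}
h\theta'\le K(1-|\theta|).
\end{equation}

Shift and scale $S$ so that $\theta(0)=0$ and $h(0)=1$. For $s>0$ with $\theta(s)<1$, (\ref{ode}) gives $(\ln h)'=\theta/h\ge\theta\theta'/(K(1-\theta))$. Integrating, and arguing likewise for $s<0$, we get $h\ge G(|\theta|)^{1/K}$ wherever $|\theta|<1$. Using (\ref{ode}) once more,
\[
1=E|S|=\frac12\int(1-|\theta|)\,ds\ge\frac1{2K}\int h\theta'\,ds\ge\frac1K\int_0^1G(q)^{1/K}dq.
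\]
Hence $K\ge\kappa$.
\end{IEEEproof}

\subsection{Exponential Loss Function}
For exponential loss $\omega$ is unbounded, so (\ref{bias}) does not directly bound $P[M]$. We instead find a target whose boundary is parallel to the one learnt. To do so, we minimize a suitable functional along rays and then maximize over directions. This device is Nehari's method from the calculus of variations (see \cite{SW}).

\begin{theorem}\label{expo}
Under exponential loss, $\Err_{\exp}(P,\eta)\ge c/\ln^2(1/\eta)$ for every admissible $P$ and every $0<\eta<1/2$.
\end{theorem}
\begin{IEEEproof}
Let $a=\frac12\ln\frac{1-\eta}\eta$, so that $1+a\asymp\ln(1/\eta)$. Since $\phi(z)=2\sqrt{\eta(1-\eta)}\cosh(z-a)$, we may replace $\phi$ by $\chi(z)=\cosh(z-a)-1$. Define $\lambda$ and $\tau>0$ by
\[
\lambda=\frac{\chi(0)}{1000(1+a)}=2\sinh a\,\sinh\tau.
\]
With $\alpha=\min(a,1)$, we have
\begin{equation}\label{sizes}
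\tau\le\frac\alpha4,\qquad \tau\asymp\frac a{(1+a)^2},\qquad \lambda\asymp\frac{a^2e^a}{(1+a)^3}.
\end{equation}
Let $W_+(s)=\chi(s-\tau)-\lambda$, $W_-(s)=\chi(\tau-s)$ and $W=\min(W_+,W_-)$. Then
\begin{equation}\label{Wdiff}
W_+(s)-W_-(s)=2\sinh a\,\big(\sinh(\tau-s)-\sinh\tau\big),
\end{equation}
so $W=W_+$ for $s\ge0$ and $W=W_-$ for $s\le0$.

For affine $u\not\equiv0$, put $\WW(u)=E[W(u(\xx))]$. This functional is continuously differentiable because $u(\xx)\ne0$ almost surely. On $t\ge0$, the function $\WW(tu)$ is strictly convex, initially decreasing (since $\tau<a$), and tends to infinity. So it has a unique minimizer $t(u)>0$, which is continuous in $u$. The value $\Phi(u)=\WW(t(u)u)$ is continuous and unchanged by positive scaling. Let $u$ maximize $\Phi$, scaled so that $t(u)=1$. Set
\[
y=\sign(u),\qquad f=u-\tau,\qquad R(g)=E[\chi(yg)],\qquad \epsilon=P[0<u<\tau].
\]
Thus $\epsilon$ is the error of $f$ on the target $u$, and $\WW(u)=R(f)-\lambda P[y=1]$.

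(a) {\em The classifier $f$ minimizes $R$.} Fix an affine $\psi$ and let $t_s=t(u+s\psi)$. As $s\to0$ we have $t_s\to1$, and so
\[
\Phi(u+s\psi)=\WW(t_su)+sE[y\chi'(yf)\psi]+o(s)\ge\Phi(u)+sE[y\chi'(yf)\psi]+o(s).
\]
Maximality of $\Phi(u)$ now gives (\ref{stat}).

(b) {\em We have $R(f)\ge\Phi(u)\ge\lambda$.} Let $S$ be the first coordinate of $\xx$, with distribution function $F$. Let $s_1<s_3$ be lower and upper quartiles, and $D=s_3-s_1$. Let $b$ minimize $F(s)-s/(4D)$ on $[s_1,s_3]$. Then $F(b)\le1/2$, and $Z=|S-b|$ satisfies
\[
P[Z\le r]\ge F(b+r)-F(b)\ge\frac r{4D}\quad(0\le r\le D),\qquad P[Z\ge D/2]\ge\frac14.
\]
If $tD\ge6a$, then $\chi(tZ\pm\tau)\ge\chi(0)$ with probability at least $1/4$. Otherwise $tZ\le\alpha/4$ with probability at least $\alpha/(96a)\ge1/(96(1+a))$, and on this event $\chi(tZ\pm\tau)\ge\chi(\alpha/2)\ge\chi(0)/5$. Hence
\[
\Phi(u)\ge\Phi(S-b)\ge\frac{\chi(0)}{480(1+a)}-\lambda\ge\lambda.
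\]
Since $\Phi(\pm1)\le0$, this also shows that $u$ is not constant.

(c) {\em Both classes contribute curvature to $R$.} Let $\zeta=yf-a$ and $Q_\pm=E[\cosh\zeta;y=\pm1]$. We claim that
\begin{equation}\label{Q}
Q_\pm\ge c\,e^a/(1+a).
\end{equation}
By (a), $E[y\sinh\zeta]=0$ and $E[(\zeta+a)\sinh\zeta]=0$. So, for either sign,
\[
E[\zeta\sinh\zeta]=-2aE[\sinh\zeta;y=\pm1]\le2aQ_\pm.
\]
Pointwise, $\zeta\sinh\zeta\ge\frac a2(\cosh\zeta-\cosh\frac a2)$. With (b), this gives $4Q_\pm\ge1+\lambda-\cosh(a/2)$, which proves (\ref{Q}) for $a$ above an absolute constant $a_0$. For $a\le a_0$, compare $f$ with the constant classifier $\mp a$, whose risk is $P[y=\pm1]\chi(-a)$. By (a) and (b), $Q_\pm\ge P[y=\pm1]\ge\lambda/\chi(-a)\ge c$.

(d) {\em The error of $f$ is large.} Let $s$ be the first point of $[0,\tau]$ at which $s\cdot t(u-s)=\tau$, or let $s=\tau$ if there is none. Write $\bar t=t(u-s)$ and $\bar f=\bar t\cdot(u-s)-\tau$. By continuity, $\bar ts\le\tau$. Also $\bar f-f=(\bar t-1)u-\bar ts$.

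In the first case $\bar t\ge1$, so $\bar f-f\le-\tau$ on $\{u<0\}$. In the second case $\bar t<1$, so $\bar f-f\le-\tau$ on $\{u\ge\tau\}$. For all real $\zeta,\Delta$,
\[
\cosh(\zeta+\Delta)-\cosh\zeta-\Delta\sinh\zeta\ge(e^{-|\Delta|}-1+|\Delta|)\cosh\zeta.
\]
The factor in parentheses is nonnegative, and is at least $\tau^2/3$ when $|\Delta|\ge\tau$. Take $\Delta=y(\bar f-f)$. The linear term has mean zero by (a), and hence
\begin{equation}\label{low}
R(\bar f)-R(f)\ge\frac{\tau^2}3\big(\min(Q_+,Q_-)-\epsilon\cosh(a+\tau)\big).
\end{equation}

On the other hand, $\Phi(u-s)\le\Phi(u)$. Written out, this says
\[
R(\bar f)-R(f)\le E\big[(W_+-W_-)(\bar t\cdot(u-s));\,0<u<s\big].
\]
On this event $\bar t\cdot(u-s)\in[-\tau,0]$. By (\ref{Wdiff}), the right side is at most $\lambda(2\cosh\tau-1)\epsilon\le2\lambda\epsilon$. Combining this with (\ref{low}), (\ref{Q}) and (\ref{sizes}),
\[
\epsilon\ge\frac{\tau^2\min(Q_+,Q_-)}{6\lambda+\tau^2\cosh(a+\tau)}\ge\frac c{(1+a)^2}.
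\]
\end{IEEEproof}

{\bf Remark 3}: Suppose $P$ has a bounded density with bounded support. Scaling the target to have slope $\eta^{-1/2}$ shows that $\Err_\ell(P,\eta)=O(\sqrt\eta)$ for hinge and log loss; this is the comparison argument of \cite{FCG}. So, as $\eta\to0$, exponential loss is much worse than these two losses on every such distribution.

{\bf Remark 4}: Neither continuity nor the bias term can be dropped from our theorems. On affinely independent points, a linear classifier can minimize $\phi$ at each point separately, and it then makes no error. For standard Gaussian features and targets and classifiers through the origin, Jensen's inequality shows that a positive multiple of the target minimizes the risk. This is an instance of the argument of Li and Duan \cite{LD}.

\section{Some Extremal Examples}
In this section we give two distributions on the real line which show that the lower bounds cannot be improved.

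\begin{theorem}\label{tight}
There are admissible distributions $P_1$ and $P_2$ such that, for all $0<\eta<1/2$,
\[
\Err_{\rm hinge}(P_1,\eta)\le C\eta,\qquad \Err_{\log}(P_1,\eta)\le C\eta,\qquad \Err_{\exp}(P_2,\eta)\le\frac C{\ln^2(1/\eta)}.
\]
Moreover, $\Err_{\log}(P_1,\eta)/\eta\to\kappa$ as $\eta\to0$.
\end{theorem}

The proof is given by the two examples below. We may assume that $\eta$ is small. Denote the feature by $S$. A target that is almost surely of one sign is learnt exactly, so it suffices to consider $y=\sign(S-b_*)$ with both classes present.

A minimizer $f$ cannot have negative slope. If it did, then, as $\omega>0$, the quantity $y\phi'(yf)$ would be a non-constant, non-increasing function of $S$. Such a function cannot be orthogonal to both $1$ and $S$, as (\ref{stat}) requires. For log and exponential loss, the same argument excludes zero slope.

\textbf{Example 1 (hinge and log loss):} We construct $P_1$ so that (\ref{ode}) is an equality with $K=\kappa$. Let $U$ be uniform on $(-1,1)$, and let
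\[
S=s(U),\qquad s(q)=\int_0^q\frac{G(|r|)^{1/\kappa}}{\kappa(1-|r|)}\,dr.
\]
By (\ref{kappa}), $E|S|=\int_0^1(1-q)s'(q)\,dq=1$. Use the notation (\ref{hm}) with $K=\kappa$. Then $\theta(s(q))=q$. Also $h(s(q))=G(|q|)^{1/\kappa}$, since both sides equal $1$ at $q=0$ and have derivative $qs'(q)$. So $S$ has the symmetric density $p=\kappa(1-|\theta|)/(2h)$ on $\Re$. For $s>0$,
\[
-\frac{p'}p=\frac1m,\qquad m'=\frac\theta{\kappa+\theta}-\frac{\kappa(1-\theta)}{(\kappa+\theta)^2}.
\]
Thus $m$ is convex on $[0,\infty)$ and $|m'|\le1$ there.

(a) {\em An inequality for the density.} Let $b\ge0$ and $0<z<m(b)$. Then $-(p'/p)(b\pm z)\le1/(m(b)\pm m'(b)z)$. This follows from convexity when $b\pm z>0$, and the left side is negative when $b-z<0$. The sum of the two bounds is at most $2m(b)/(m(b)^2-z^2)$. Integrating in $z$ gives $p(b-z)/p(b+z)\le(m(b)+z)/(m(b)-z)$. Since $p$ is symmetric and unimodal, we obtain
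\begin{equation}\label{dens}
0\le p(b-z)-p(b+z)\le\frac z{m(b)}\big(p(b-z)+p(b+z)\big).
\end{equation}
This also holds trivially for $z\ge m(b)$.

Let $f=t(S-b)$, $t>0$, be a minimizer. By symmetry we may take $b\ge0$. With $k=\eta-\phi'\ge0$, (\ref{dens}) gives $0\le E[-k(tZ)Y]\le E[k(tZ)Z]/m(b)$. We substitute this in (\ref{two}) and use $\omega\ge\rho$. If $b_*\ge b$, then $Y=1$ on $M$, and we get $\rho P[M]\le\eta$. If $b_*<b$, then $Y=-1$ and $Z\le b-b_*$ on $M$, and we get
\begin{equation}\label{up}
\Big(1-\frac{b-b_*}{m(b)}\Big)\rho P[M]\le\kappa\eta.
\end{equation}

(b) {\em The bound $C\eta$.} Let $f$ be any minimizer and $q_*$ the probability of the smaller class. We have $-1\le\phi'\le\eta$ everywhere, and $\phi'(yf)\le\eta-1/2$ on $M$. One-sided directional derivatives of $R^\eta$ at $f$ are nonnegative. Use as directions the constant equal to the majority label, and $S-b_*$. These give, respectively,
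\begin{equation}\label{apriori}
P[M]\le3q_*+2\eta,\qquad E[|S-b_*|;M]\le2\eta h(b_*).
\end{equation}

Now $p(b_*)h(b_*)=\kappa q_*$, $|p'/p|\le3/h$ and $|h'|\le1$. Hence $p\ge e^{-3}p(b_*)$ within distance $h(b_*)/2$ of $b_*$. The set $M$ is an interval with endpoint $b_*$. If $|M|$ is its length, (\ref{apriori}) gives
\begin{equation}\label{length}
\min\{|M|/h(b_*),\,1/2\}^2\le C\eta/q_*.
\end{equation}

If $q_*/\eta$ exceeds a suitable absolute constant, then $|M|\le h(b_*)/10$. So $f$ has positive slope and (a) applies. Since $m(b)\ge h(b)/3\ge0.3h(b_*)$, the first factor in (\ref{up}) is at least $2/3$, and $P[M]\le C\eta$. For smaller $q_*$, the first bound in (\ref{apriori}) gives the same conclusion.

(c) {\em The limit for log loss.} Take any sequence of targets with $\eta\to0$. By Theorem \ref{sharp}, we only need $\limsup P[M]/\eta\le\kappa$. By (a), we may assume $b\ge0$, $b_*<b$ and $P[M]\ge\eta$, and it suffices to show that $(b-b_*)/m(b)\to0$.

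On subsequences where $q_*$ stays away from zero, this follows from (\ref{length}). So let $q_*\to0$. Then $P[M]\to0$ by (\ref{apriori}). This forces $b_*\to+\infty$, and so $q_*\ge P[M]\ge\eta$. With $\sigma(z)=1/(1+e^{-z})$ and $T(s)=E[S;S>s]$, (\ref{stat}) reads
\[
E[\sigma(f)]=\eta+\rho q_*\le2q_*,\qquad E[\sigma(f)S]=\rho T(b_*).
\]
Since $E[\sigma(f)]\ge\sigma(-tb)/2$, we have $tb\to\infty$.

Suppose $b\ge(1+2\gamma)b_*$ along a subsequence, for some $\gamma>0$. Then $\sigma(f)\to0$ uniformly on $\{S\le(1+\gamma)b_*\}$. For fixed $0<\xi<1$, splitting $E[\sigma(f)S]$ at $\xi b_*$ and $(1+\gamma)b_*$ gives
\[
\rho T(b_*)\le2\xi b_*q_*+o(1)T(\xi b_*)+T((1+\gamma)b_*).
\]
As $s\to\infty$ we have $-sp'(s)/p(s)\to1+\kappa$, so $T(rs)/T(s)\to r^{1-\kappa}$ for every $r>0$. Dividing by $T(b_*)\ge b_*q_*$, we get $1\le2\xi+(1+\gamma)^{1-\kappa}$. This is false for small $\xi$. Hence $b/b_*\to1$, which suffices because $m(b)\ge b/3$.

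\textbf{Example 2 (exponential loss):} Let $P_2$ have the triangular density $p(s)=(1-|s|)_+$. By symmetry, take $0\le b_*<1$. Put $L=\ln(1/\eta)$, $p_*=p(b_*)$ and $u=S-b_*$. Write the minimizer as $f=tu+\beta$ with $t>0$. Its risk is
\begin{equation}\label{AB}
R^\eta(f)=(A_++B_-)e^{-\beta}+(A_-+B_+)e^\beta,
\end{equation}
where
\[
A_\pm=(1-\eta)\int_0^\infty e^{-tz}p(b_*\pm z)\,dz,\qquad B_\pm=\eta\int_0^\infty e^{tz}p(b_*\pm z)\,dz.
\]
Since $p$ is $1$-Lipschitz and $|u|\le2$, comparison with the classifier $Lu/4$ gives $R^\eta(f)\le C(p_*/L+1/L^2)$. Let $K\ge1$ be a large absolute constant.

(a) {\em Threshold near the edge, $p_*\le K/L$.} We have $\phi(z)\ge1$ for $z\le0$. So the error is at most $R^\eta(f)\le C/L^2$.

(b) {\em Threshold in the interior, $p_*>K/L$.} Now $R^\eta(f)\le Cp_*/L$ and $A_\pm\ge cp_*\min(p_*,1/t)$, with constants independent of $K$. From $R^\eta(f)\ge2\sqrt{A_+A_-}$ we get $\min(p_*,1/t)\le C/L$. For $K$ large enough, this implies $1/t\le C/L<p_*$.

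Next, $R^\eta(f)\ge2\sqrt{A_-B_-}$ and $B_-\ge\eta e^{t/2}P[S<-1/2]$. These give $e^{t/2}/t\le C/\eta$. Hence $t\asymp L$ and $A_\pm\ge cp_*/L$. By (\ref{AB}), $|\beta|\le C$.

Setting the derivative of the risk in $t$ to zero, and using $|\beta|\le C$, we get
\[
\eta E[|u|e^{t|u|}]\le CE[|u|e^{-t|u|}]\le C/L^2.
\]
Splitting the integrals $B_\pm$ at $z=L/(2t)\ge c$ gives $B_++B_-\le\sqrt\eta+C/L^2\le C/L^2$. The Lipschitz property gives $|A_+-A_-|\le2/t^2$. Setting the derivative in $\beta$ to zero, we get $e^{2\beta}=(A_++B_-)/(A_-+B_+)$, and therefore $|\beta|\le C/(p_*L)$.

The mis-classified interval has endpoint $b_*$ and length $|\beta|/t$. Its probability is at most $p_*|\beta|/t+\beta^2/t^2\le C/L^2$. This completes the proof of Theorem \ref{tight}.

\section{Conclusion}
We have shown that the failures of hinge, log and exponential loss found in \cite{MS} occur on every continuous feature distribution with finite risks. Hence no smoothness, symmetry or tail assumption on such a distribution can make these losses noise tolerant for all linear targets.

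We have also found the least accuracy that must be lost on the worst target. It is of order $\eta$ for hinge and log loss and of order $1/\ln^2(1/\eta)$ for exponential loss. Thus, whatever the distribution, exponential loss can guarantee error $\epsilon$ on all linear targets only if the noise rate is at most $\exp(-c/\sqrt\epsilon)$. In contrast, risk minimization under 0-1 loss makes no error on any of these problems \cite[Theorem 1]{MS}.

Our results concern the true risk without regularization. The absolute constants in Theorems \ref{main} and \ref{expo} are small, and we have not tried to optimize them. We have the exact small-noise constant only for log loss, and finding it for hinge and exponential loss remains open.

\end{document}
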